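# Cores of Regular Convex Games as Finite Averages of Gateaux Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core of a bounded continuous supermodular game on a standard Borel space is the closed convex hull of the Gateaux derivatives of its Choquet integral. We ask when the closure can be omitted. Call a bounded game regular if its second differences lie between $\alpha\sum_iP_i(E)P_i(F)$ and $\beta\overline P(E)\overline P(F)$, where $\alpha>0$ and $P_1,\dots,P_n$ are finite non-atomic measures with sum $\overline P$. We prove that every element of the core of a regular game is exactly the arithmetic mean of $N$ Gateaux derivatives, where $N$ depends only on $n$ and $\beta/\alpha$. This covers all $C^2$ measure games whose Hessian has non-negative entries and a positive diagonal. For supermodular quadratic games in mutually singular non-atomic measures, we determine exactly when the closure is superfluous.

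MSC (2020): Primary 91A12; Secondary 28A12, 46A55, 52A35

## 1 Introduction

By a theorem of Shapley (1971), every core allocation of a finite convex game is a convex combination of marginal vectors. Marinacci and Montrucchio (2002) identified marginal vectors with Gateaux derivatives $D\nu(X)$ of the Choquet integral. For bounded continuous supermodular games on standard Borel spaces, they proved that

$$core(\nu)=\overline{co}^{\,w^*}\{D\nu(X):X\text{ injective}\}.\tag{1}$$

For differentiable measure games they made this more concrete by replacing the closure with almost everywhere limits. Here we ask whether any limit is needed. Is every core allocation a *finite* combination of Gateaux derivatives?

Finite games suggest that it is not. The core of the game $|A|^2$ with $d$ players is a polytope of dimension $d-1$, so almost all of its points require $d$ marginal vectors. With a continuum of players one would expect to need infinitely many.

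Our main result, Theorem 3, shows that a fixed finite number suffices for a large class of non-atomic games, which we call regular. Informally, the players fall into finitely many types, the complementarity between any two players is non-negative and bounded, and within each type it is bounded away from zero. No symmetry is assumed, even within a type. For such a game there is an integer $N$ such that

$$core(\nu)=\Big\{\frac1N\sum_{l=1}^ND\nu(X_l):\ \nu\text{ is Gateaux differentiable at }X_1,\dots,X_N\Big\}.\tag{2}$$

Thus every core allocation pays the players their average marginal contributions over $N$ rankings. The rankings depend on the allocation, but their number does not.

In Section 4 we turn to measure games $f\circ P$. If $f$ is $C^2$, with $\partial^2f/\partial x_i\partial x_j\ge0$ and $\partial^2f/\partial x_i^2>0$, Theorem 5 shows that the densities of the core elements are precisely the functions

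$$\frac1N\sum_{l=1}^N\sum_{i=1}^n\frac{\partial f}{\partial x_i}(G_{X_l}\circ X_l)\,\frac{dP_i}{d\overline P},\tag{3}$$

where each $X_l$ has a continuous vector distribution function $G_{X_l}$. The condition on the diagonal of the Hessian cannot be dropped. For supermodular quadratic games in mutually singular measures, Theorem 6 shows that the closure is superfluous if and only if every type that interacts with some type also interacts with itself.

To our knowledge, the closest earlier result is due to Mao, Wang and Wang (2019). In our language, it says that for the scalar game $P^2$ every core density has the *distribution* of a mean of three derivatives. Eq. (2) is an identity between allocations, and it applies to games whose cores cannot be described through distributions.

Section 2 fixes notation, Sections 3 and 4 state the results, and Section 5 discusses the literature. The proofs are in Section 6 and rest on two tools. Lemma 14 moves many core elements toward marginal vectors at once, with a total error that does not grow with their number. Lemma 11 allows other core elements to absorb that error. Two groups of core elements exchange these roles at geometrically decreasing scales.

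## 2 Preliminaries

### 2.1 Games and Cores

Let $\Sigma$ be a $\sigma$-algebra on $\Omega$. All sets and functions are measurable. A *game* is a function $\nu:\Sigma\to\mathbb R$ with $\nu(\varnothing)=0$. For pairwise disjoint $A,E,F$, put

$$\nu(F\mid A)=\nu(A\cup F)-\nu(A),\qquad \Delta\nu(A;E,F)=\nu(F\mid A\cup E)-\nu(F\mid A).$$

The game is *supermodular*, or *convex*, if $\Delta\nu\ge0$.

The *slack* of a bounded charge $m$ at $A$ is $s_m(A)=m(A)-\nu(A)$. The *core* consists of the charges with $s_m\ge0$ and $s_m(\Omega)=0$. A set with zero slack is *tight*. In a supermodular game, the tight sets of a core element are closed under finite unions and intersections.

### 2.2 Choquet Integrals and Derivatives

Let $B(\Sigma)$ be the space of bounded functions. We write $\nu(X)$ for the Choquet integral of $X\in B(\Sigma)$ and $\partial\nu(X)$ for its superdifferential. The set of Gateaux derivatives, taken at all points of differentiability, is denoted by $\mathcal D(\nu)$. We use the following facts from Marinacci and Montrucchio (2002, Lemmas 1 and 3 and the accompanying discussion).

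**Lemma 1.** *Let $\nu$ be bounded and supermodular.*

*(i) For each family of sets totally ordered by inclusion, some core element is tight on all of them.*

*(ii) $\partial\nu(X)=\{m\in core(\nu):\int X\,dm=\nu(X)\}$. The integral is Gateaux differentiable at $X$ if and only if this set is a singleton, whose element is then $D\nu(X)$.*

Hence a core element belongs to $\partial\nu(X)$ if and only if $\{X\ge q\}$ is tight for almost every $q$. Every member of $\mathcal D(\nu)$ is an exposed, and so extreme, point of the core.

## 3 General Results

Let $P=(P_1,\dots,P_n)$ be a vector of finite non-atomic positive measures, and let $\overline P=\sum_iP_i\neq0$.

**Definition 2.** *A bounded game $\nu$ is regular with respect to $P$, with constants $0<\alpha\le\beta$, if*

$$\alpha\sum_{i=1}^nP_i(E)P_i(F)\le\Delta\nu(A;E,F)\le\beta\,\overline P(E)\overline P(F)\tag{4}$$

*for all pairwise disjoint $A,E,F$.*

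A regular game is supermodular. It need not be a function of finitely many measures.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\nu$ be regular with respect to $(P_1,\dots,P_n)$, with constants $\alpha,\beta$, and let $N\ge Cn^8\beta/\alpha$ be an integer. Then every $m\in core(\nu)$ can be written as*

$$m=\frac1N\sum_{l=1}^ND\nu(X_l),$$

*where each $X_l\in B(\Sigma)$ is a point of Gateaux differentiability and has a continuous distribution under $\overline P$.*

No topological assumption on $(\Omega,\Sigma)$ is needed. Applying the theorem to an extreme point gives Shapley's description of the extreme points in its original form.

**Corollary 4.** *The extreme points of the core of a regular game are exactly its Gateaux derivatives.*

**Example.** Let $\lambda$ be a non-atomic Borel probability on a compact metric space, and let $W\ge0$ be a continuous symmetric kernel that is positive on the diagonal. The game

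$$\nu(A)=\int_{A\times A}W\,d(\lambda\otimes\lambda)$$

has $\Delta\nu(A;E,F)=2\int_{E\times F}W\,d(\lambda\otimes\lambda)$. Partition the space into finitely many sets $\Omega_i$ such that $W$ is bounded away from zero on each $\Omega_i\times\Omega_i$. Then $\nu$ is regular with respect to the restrictions of $\lambda$ to the $\Omega_i$. So Theorem 3 covers games in which only nearby players interact.

The next example explains why Eq. (2), unlike Eq. (1), must allow functions that are not injective.

**Example.** Let $\nu=\lambda^2$, where $\lambda$ is Lebesgue measure on $[0,1]$. If $G_X(q)=\lambda(X\ge q)$ is continuous, then $D\nu(X)$ has density $2G_X\circ X$. For injective $X$, this density is one-to-one off a null set. For the tent map $X(\omega)=1-|2\omega-1|$ it is not. Being extreme, the derivative at the tent map is not a convex combination of derivatives at injective functions.

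## 4 Application: Measure Games

In this section the $P_i$ are non-atomic probabilities. We denote by $R(P)$ the range of $P$, which is compact and convex, and we put $G_X(q)=P(X\ge q)\in\mathbb R^n$.

### 4.1 Core Representation

**Theorem 5.** *Let $\nu=f\circ P$ be a game on a standard Borel space, with $f$ of class $C^2$ near $R(P)$. Suppose that on $R(P)$, for all $i,j$,*

$$0\le\frac{\partial^2f}{\partial x_i\partial x_j}\le\beta,\qquad\frac{\partial^2f}{\partial x_i^2}\ge\alpha>0.$$

*If $N\ge Cn^8\beta/\alpha$, then $core(\nu)$ consists exactly of the measures whose density with respect to $\overline P$ has the form (3), with $X_l\in B(\Sigma)$ and $G_{X_l}$ continuous.*

*If all the second derivatives are at least $\alpha$, then $N\ge C\beta/\alpha$ suffices, whatever $n$ is.*

The hypothesis is a quantitative form of the strict monotonicity of order 2 introduced by Marinacci and Montrucchio (2002, Definition 13).

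### 4.2 Quadratic Games

**Theorem 6.** *Let $P_1,\dots,P_n$ be mutually singular, and let $\nu=\frac12\sum_{i,j}a_{ij}P_iP_j$ with $a_{ij}=a_{ji}\ge0$. The following conditions are equivalent:*

*(i) $a_{ii}>0$ whenever $a_{ij}>0$ for some $j$;*

*(ii) for some $N$, every core element is the arithmetic mean of $N$ members of $\mathcal D(\nu)$;*

*(iii) $core(\nu)=co\,\mathcal D(\nu)$.*

So the closure is needed for the product game $P_1P_2$, and it becomes superfluous when any positive multiple of $P_1^2+P_2^2$ is added. The same games show that $N$ must grow with $\beta/\alpha$.

**Proposition 7.** *Let $P_1,P_2$ be mutually singular and $0<a\le1$. The game $P_1P_2+\frac a2(P_1^2+P_2^2)$ is regular with $\alpha=a$ and $\beta=1$. Some element of its core is not the arithmetic mean of $N$ Gateaux derivatives for any $N<(3a)^{-1/2}$.*

## 5 Concluding Remarks

**1.** For a scalar game $f\circ P$, the core densities are the functions majorized by $f'$. Ryff (1967) showed that the extreme points of this set are the rearrangements of $f'$. Representations as a closed convex hull appear in Day (1973) and Carlier and Dana (2003). For general infinite convex games, core elements associated with chains are studied by Delbaen (1974), Lovász (2023) and Hattori (2025), among others. We know of no finite representation in this literature. Carlier and Dana use all measure preserving maps, whereas Eq. (1) uses only injective functions. The second example of Section 3 shows that the difference matters once the closure is removed.

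**2.** Mao, Wang and Wang (2019) prove that, for $N\ge3$, the laws of means of $N$ standard uniform variables are exactly the laws dominated by the uniform law in convex order. This fails for $N=2$, a case studied further by Chaudhary and Khandelwal (2026). Puccetti, Wang and Wang (2013) show that if a law on an interval has a density bounded away from zero, then sufficiently many copies of it can be coupled to have a constant sum. These results concern distributions and scalar games, and in that setting their constants are far better than ours.

**3.** Our proof borrows two classical ideas. One is the monotonicity of minimizers of submodular functions (Topkis, 1978). The other is the extreme point argument that gives both Lyapunov's theorem (Lindenstrauss, 1966) and the Shapley–Folkman lemma (see Starr, 1969).

**4.** For fixed $n\ge2$, the best $N$ in Theorem 3 has order between $\sqrt{\beta/\alpha}$ and $\beta/\alpha$. We do not know the exact order, or whether any dependence on $n$ is necessary. Outside the quadratic case, we do not characterize the games that satisfy Eq. (2).

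## 6 Proofs

### 6.1 Normalization

Let $\nu$ be regular. Partition $\Omega$ into sets $\Omega_i$ on which $dP_i/d\overline P\ge1/n$. Replace $P_i$ by the restriction of $\overline P$ to $\Omega_i$, which is at most $nP_i$. This leaves $\overline P$ unchanged. After rescaling the game and the measures, we may assume that $\mu=\overline P$ is a probability and that

$$\sum_iP_i(E)P_i(F)\le\Delta\nu(A;E,F)\le\kappa\mu(E)\mu(F),\qquad\kappa=n^2\beta/\alpha\ge1.\tag{5}$$

Subtracting a charge from $\nu$ translates its core and its derivatives, so we may also assume that $0\in core(\nu)$. Then both $0$ and $\nu(F\mid A)$ lie in the interval $[\nu(F),\nu(F\mid F^c)]$, whose length is at most $\kappa\mu(F)$. Hence $|\nu(F\mid A)|\le\kappa\mu(F)$.

From now on, sets and functions are taken modulo $\mu$-null sets. We identify core elements with their densities and write $m(A)=\int_Am\,d\mu$. These densities are bounded by $\kappa$, and the core is a convex weakly compact subset of $L^2(\mu)$. The symbol $\|\cdot\|$ denotes the $L^\infty$ norm.

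We record three inequalities for a core element $m$ with slack $s$. By the lower bound in (5),

$$s(A\cup B)+s(A\cap B)+\sum_iP_i(A\setminus B)P_i(B\setminus A)\le s(A)+s(B).\tag{6}$$

By the upper bound, if $F$ is disjoint from $A$ and $A'$, then

$$|\nu(F\mid A)-\nu(F\mid A')|\le\kappa\mu(F)\mu(A\triangle A').\tag{7}$$

By the definition of the core, if $A\subseteq B$ and $F\subseteq B\setminus A$, then

$$\nu(F\mid A)-s(A)\le m(F)\le\nu(F\mid B\setminus F)+s(B).\tag{8}$$

A *chain* will mean a finite increasing sequence of sets from $\varnothing$ to $\Omega$. Its *cells* are the differences of consecutive sets. A core element is *$\varepsilon$-fine* if it has slack at most $\varepsilon^2$ on every set of some chain whose cells have measure at most $\varepsilon$. Every core element is $1$-fine.

**Lemma 8.** *If $m\in core(\nu)$ is $\varepsilon$-fine for all $\varepsilon>0$, then $m=D\nu(X)$ for some $X$ that is uniformly distributed on $[-1,0]$ under $\mu$.*

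**Proof.** Take chains corresponding to $\varepsilon_j\to0$. For rational $t\in[0,1]$, let $A_j(t)$ be the first set of the $j$-th chain with measure at least $t$. Pass to a subsequence along which $P(A_j(t))$ converges for every such $t$.

Consider the numbers $P_i(A_j(t)\setminus A_l(t))$ and $P_i(A_l(t)\setminus A_j(t))$ as $j,l\to\infty$. Their difference tends to zero, and by (6) so does their product. So both tend to zero, and $A_j(t)$ converges in measure to a tight set $A(t)$ of measure $t$. These sets increase with $t$.

Take $A(1)=\Omega$ and put $X(\omega)=-\inf\{t:\omega\in A(t)\}$. Then $X$ is uniformly distributed. Slack is continuous in measure, so all upper sets of $X$ are tight and $m\in\partial\nu(X)$. For the same reason, any $m'\in\partial\nu(X)$ is tight on all these sets. By (7) and (8),

$$|m(F)-m'(F)|\le\kappa h\mu(F)\quad\text{for }F\subseteq A(t+h)\setminus A(t).$$

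Letting $h\to0$ gives $m'=m$, and Lemma 1 applies. ∎

### 6.2 Penalized Slack

For $m\in L^\infty(\mu)$ and $z\in\mathbb R^n$, define

$$J_{m,z}(A)=s_m(A)+\tfrac12|z-P(A)|_2^2.$$

The game $w=\nu-\frac12|P|_2^2$ is supermodular by (5). Up to a constant, $J_{m,z}$ is therefore the submodular function $I_u(A)=u(A)-w(A)$, where $u=m-\sum_iz_i1_{\Omega_i}$.

**Lemma 9.** *For bounded $u$, the function $I_u$ has a largest minimizer. If $u^-\ge u\ge u^+$ and $A^\pm$ minimizes $I_{u^\pm}$, then for all $B$,*

$$I_u(B\cup A^-)\le I_u(B),\qquad I_u(B\cap A^+)\le I_u(B).$$

*The first inequality is strict if $u^->u$ a.e. and $A^-\not\subseteq B$.*

**Proof.** The function $I_u-\inf I_u$ is subadditive under unions and continuous in measure. If its values on a sequence of sets are summable, the upper limit of the sequence is a minimizer. Minimizers are closed under countable unions, so there is a largest one. Next,

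$$I_u(B\cup A^-)-I_u(B)\le I_u(A^-)-I_u(A^-\cap B)\le I_{u^-}(A^-)-I_{u^-}(A^-\cap B)\le0,$$

and the middle inequality is strict in the stated case. The argument for $A^+$ is symmetric. ∎

For $m\in core(\nu)$, let $A_m(z)$ be the largest minimizer of $J_{m,z}$, and put

$$\rho_m(z)=\Big(\frac2n\min_AJ_{m,z}(A)\Big)^{1/2}.$$

The function $\rho_m$ is $1$-Lipschitz for $|\cdot|_\infty$, being an infimum of such functions. It vanishes at $0$ and at $P(\Omega)$, and it tends to infinity with $|z|$. Moreover,

$$s_m(A_m(z))\le\tfrac n2\rho_m(z)^2,\qquad|z-P(A_m(z))|_1\le n\rho_m(z).\tag{9}$$

Write $\mathbf 1=(1,\dots,1)$. By Lemma 9, $A_m(z)$ increases with $z$ and is contained in every minimizer at $z+t\mathbf1$, for $t>0$. As $t\downarrow0$, the sets $A_m(z+t\mathbf1)$ decrease to a minimizer at $z$, which must be $A_m(z)$.

Call two core elements *$\delta$-equivalent*, written $k\sim_\delta m$, if $\min(\rho_k,\delta)=\min(\rho_m,\delta)$ and $A_k(z)=A_m(z)$ whenever $\rho_m(z)<\delta$. This is an equivalence relation, and it becomes weaker as $\delta$ decreases.

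**Lemma 10.** *Let $m\in core(\nu)$.*

*(i) A core element $k$ is $\delta$-equivalent to $m$ if and only if $\rho_k\ge\min(\rho_m,\delta)$ everywhere and $k(A_m(z))=m(A_m(z))$ whenever $\rho_m(z)<\delta$. In particular, equivalence classes are convex and weakly compact.*

*(ii) If $\rho_m\le r$ on a finite set $T\subseteq\mathbb R^n$, then $\rho_m\le nr$ on the sublattice generated by $T$.*

**Proof.** (i) The conditions are clearly necessary. Suppose they hold and $\rho_m(z)<\delta$. Then $A_m(z)$ minimizes $J_{k,z}$ and $\rho_k(z)=\rho_m(z)$. The same is true at $z+t\mathbf1$ for small $t>0$. Hence

$$A_m(z)\subseteq A_k(z)\subseteq A_m(z+t\mathbf1),$$

and letting $t\downarrow0$ gives $A_k(z)=A_m(z)$. For the last claim, note that $J_{k,z}(A)$ is affine and weakly continuous in $k$.

(ii) The supermodularity of $w$ gives

$$J_{m,z\vee z'}(A\cup A')+J_{m,z\wedge z'}(A\cap A')\le J_{m,z}(A)+J_{m,z'}(A').$$

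So $\rho_m^2$ is subadditive under joins and under meets. Each element of the sublattice is a join of meets of elements of $T$, and in $\mathbb R^n$ any finite join or meet is attained with at most $n$ of its terms. Thus $\rho_m^2\le n^2r^2$. ∎

### 6.3 Pinned Players

For $\tau>0$, define the set of *pinned* players as the essential union

$$S_m(\tau)=\bigcup_{z:\,\rho_m(z)\le\tau}\big(A_m(z+\tau\mathbf1)\setminus A_m(z)\big).$$

These are the players on the margin of some nearly tight coalition. The set increases with $\tau$. Since $\rho_m$ is $1$-Lipschitz,

$$k\sim_\delta m\quad\Longrightarrow\quad S_k(\delta/3)=S_m(\delta/3).\tag{10}$$

The next lemma shows that the payoffs of all other players can be perturbed.

**Lemma 11.** *Let $m\in core(\nu)$ and $\tau>0$. There is a finite family $\mathcal G$ of sets with the following property. If $\|e\|\le\tau/12$, $e=0$ on $S_m(\tau)$, and $e(G)=0$ for all $G\in\mathcal G$, then $m+e\in core(\nu)$ and $m+e\sim_{\tau/2}m$.*

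**Proof.** Put $\eta=\tau/12$, and let $\mathcal G$ consist of $\Omega$ and the sets $A_m(z)$ with $z\in\eta\mathbb Z^n$. This family is finite. Indeed, once $z_i$ exceeds a fixed constant, every minimizer contains $\Omega_i$, and increasing $z_i$ further changes nothing. Very negative $z_i$ is treated likewise.

Given $y\in\mathbb R^n$, choose $z\in\eta\mathbb Z^n$ with $z+\eta\mathbf1\le y\le z+2\eta\mathbf1$. Set

$$A^-=A_m(z),\qquad A^+=A_m(z+3\eta\mathbf1),\qquad H=A^+\setminus A^-.$$

By Lemma 9, both $J_{m,y}$ and $J_{m+e,y}$ attain their minima between $A^-$ and $A^+$. Since $e(A^-)=0$, the two minima differ by at most $\int_H|e|\,d\mu$.

If $\rho_m(z)\le\tau$, then $H\subseteq S_m(\tau)$. So the minima coincide, and $e(A_m(y))=0$.

Otherwise $r=\rho_m(y)>10\eta$. By (9), $\mu(H)\le3n\eta+2n(r+2\eta)$. Therefore

$$\frac2n\min J_{m+e,y}\ge r^2-2\eta(2r+7\eta)=(r-2\eta)^2-18\eta^2>(\tau/2)^2.$$

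In both cases $J_{m+e,y}\ge0$. Taking $y=P(A)$ shows that $s_{m+e}(A)\ge0$, so $m+e$ lies in the core. The two cases also verify the conditions of Lemma 10(i). ∎

The pinned players, for their part, are already spread out along a nearly tight chain.

**Lemma 12.** *For $m\in core(\nu)$ and $\tau>0$, there is a chain on which $s_m\le5n^3\tau^2$ and each of whose cells meets $S_m(\tau)$ in measure at most $18n^2\tau$.*

**Proof.** We omit the subscript $m$. Let $T=\{z\in\tau\mathbb Z^n:\rho(z)\le3\tau\}$. Rounding down to the grid shows that $S(\tau)$ is covered by the sets

$$A(z')\setminus A(z),\qquad z,z'\in T,\quad z'=z+2\tau\mathbf1.\tag{11}$$

Let $L$ be the finite lattice generated by $T$, and put $\sigma=3n^2\tau$. By Lemma 10(ii) and (9), every $z\in L$ satisfies $s(A(z))\le5n^3\tau^2$ and $|z-P(A(z))|_1\le\sigma$.

Take the sets $A(z)$ along a maximal totally ordered subset of $L$, and add $\varnothing$ and $\Omega$. Since $\min L\le0$ and $\max L\ge P(\Omega)$, the first and last cells have measure at most $\sigma$. Any other cell is $A(b)\setminus A(a)$, where no element of $L$ lies strictly between $a$ and $b$. If $|b-a|_\infty\le2\tau$, its measure is at most $2n\tau+2\sigma\le6\sigma$.

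Suppose that $|b-a|_\infty>2\tau$. The map $\pi(z)=(z\vee a)\wedge b$ is a $1$-Lipschitz lattice homomorphism from $L$ onto $\{a,b\}$. So $\pi(z)=\pi(z')$ for each pair in (11). Let $a^*$ be the largest element of $\pi^{-1}(a)$ and $b_*$ the smallest element of $\pi^{-1}(b)$. Each set in (11) is contained in $A(a^*)$ or is disjoint from $A(b_*)$. Hence the pinned players of the cell lie in

$$\big[(A(a^*)\cap A(b))\setminus A(a)\big]\ \cup\ \big[A(b)\setminus(A(b_*)\cup A(a))\big].$$

Since $a^*\wedge b=a$, the set $A(a^*)\cap A(b)$ has measure at most $\sum_ia_i+2\sigma$. It contains $A(a)$, whose measure is at least $\sum_ia_i-\sigma$. So the first bracket has measure at most $3\sigma$. Since $b_*\vee a=b$, the same bound holds for the second. The total is at most $6\sigma=18n^2\tau$. ∎

### 6.4 Simultaneous Rounding

We shall move each player's payoff until the player is pinned or the displacement reaches a prescribed bound $b$. The danger is that the players who reach the bound could fill a large cell. We prevent this by giving very different bounds to otherwise similar players.

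**Lemma 13.** *There is an absolute constant $C_0$ with the following property. Let $m$ be $\varepsilon$-fine, with chain $\mathcal C$. Then there is a simple function $b$, with $0<b\le C_0\kappa n^4\varepsilon$, such that $\mu(B\setminus A)\le\varepsilon/36$ whenever $A\subseteq B$ and $k\in core(\nu)$ satisfy:*

*(a) $k(G)=m(G)$ for all $G\in\mathcal C$;*

*(b) $s_k(A)\le\varepsilon^2$ and $s_k(B)\le\varepsilon^2$;*

*(c) $|k-m|=b$ on $B\setminus A$, outside a set of measure at most $\varepsilon/72$.*

**Proof.** Put $R=1728n\varepsilon$, $\Lambda=7\kappa nR$ and $M=432nR/\varepsilon$.

*Step 1: definition of $b$.* Consider the finitely many pairs $U\subseteq V$ of sets of the form $\bigcup_i(G_i\cap\Omega_i)$, with $G_i\in\mathcal C$. For each pair, fix a core element $v_{U,V}$ that is tight at $U$ and $V$. Take a finite partition of $\Omega$ such that every $V\setminus U$ is a union of its members, and every $|m-v_{U,V}|$ oscillates by at most $\Lambda$ on each member. Split each member into $M$ parts of equal measure, and set $b=4\Lambda l$ on the $l$-th part. Then $b\le4\Lambda M=C_0\kappa n^4\varepsilon$.

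*Step 2: localization.* Suppose that (a)–(c) hold and $\mu(B\setminus A)>\varepsilon/36$. Replace $B$ by $(A\cup G)\cap B$, where $G$ is the first set of $\mathcal C$ for which this inequality remains true. Then $E=B\setminus A$ satisfies $\varepsilon/36<\mu(E)\le2\varepsilon$, and $s_k(B)\le3\varepsilon^2$ by (6).

For each $i$, let $G_i^-$ be the last set of $\mathcal C$ with $P_i(G_i^-)\le P_i(A)-R$, or $\varnothing$ if there is none. Let $G_i^+$ be the first with $P_i(G_i^+)\ge P_i(B)+R$, or $\Omega$ if there is none. By (6), applied to $k$,

$$P_i(G_i^-\setminus A)\le2\varepsilon^2/R,\qquad P_i(B\setminus G_i^+)\le4\varepsilon^2/R.$$

Also $P_i(G_i^-)\ge P_i(A)-R-\varepsilon$ and $P_i(G_i^+)\le P_i(B)+R+\varepsilon$. Setting $U=\bigcup_i(G_i^-\cap\Omega_i)$ and $V=\bigcup_i(G_i^+\cap\Omega_i)$, we obtain

$$\mu\big(E\setminus(V\setminus U)\big)\le6n\varepsilon^2/R,\qquad\mu(V\setminus U)\le3nR,\qquad\mu(A\triangle U)\le2nR.$$

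*Step 3: the contradiction.* Let $v=v_{U,V}$ and $F\subseteq E\cap(V\setminus U)$. Any two of the sets $A$, $B\setminus F$, $U$, $V\setminus F$ differ by a set of measure at most $6nR$. So (7) and (8) give

$$|k(F)-v(F)|\le3\varepsilon^2+6\kappa nR\,\mu(F).$$

Apply this to the part of $E\cap(V\setminus U)$ where $k-v>\Lambda$, and to the part where $v-k>\Lambda$. Each has measure at most $3\varepsilon^2/R$. Hence $|k-v|\le\Lambda$ and $|k-m|=b$ both hold on a set $E'\subseteq V\setminus U$ with

$$\mu(E')>\frac\varepsilon{36}-\frac\varepsilon{72}-\frac{12n\varepsilon^2}R=\frac\varepsilon{144}.$$

On $E'$, the function $b$ is within $\Lambda$ of $|m-v|$. So within one member of the partition, the values of $b$ on $E'$ differ by at most $3\Lambda$, and $E'$ meets at most one of the $M$ parts. Thus $\mu(E')\le3nR/M=\varepsilon/144$, a contradiction. ∎

**Lemma 14.** *Let $\varepsilon=5184n^2\delta>0$. Let $m_1,\dots,m_r$ be $\varepsilon$-fine core elements, and let $\mathcal G$ be a finite family of sets. There are $(\varepsilon/36)$-fine core elements $m_l'\sim_\delta m_l$ such that:*

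*(i) $m_l'=m_l$ a.e. on $S_{m_l}(\delta/3)$, and $m_l'(G)=m_l(G)$ for all $G\in\mathcal G$;*

*(ii) each $m_l'-m_l$, and also $\sum_l(m_l'-m_l)$, has norm at most $2C_0\kappa n^4\varepsilon$.*

**Proof.** Let $\mathcal C_l$ and $b_l$ be the chain and the function of Lemma 13 for $m_l$. Let $K_l$ be the set of core elements $k\sim_\delta m_l$ such that

$$|k-m_l|\le b_l,\qquad k=m_l\text{ a.e. on }S_{m_l}(\delta/3),\qquad k(G)=m_l(G)\text{ for }G\in\mathcal G\cup\mathcal C_l.$$

This set contains $m_l$, and it is convex and weakly compact by Lemma 10. For $k\in K_l$, put

$$F_l(k)=\{|k-m_l|<b_l\}\setminus S_k(2\delta).$$

By (10), $F_l(k)$ is disjoint from $S_{m_l}(\delta/3)$.

We use the following observation twice. Any non-null subset of $F_l(k)$ has a non-null subset $E$ on which $b_l-|k-m_l|$ is bounded away from zero. By Lemma 11 with $\tau=2\delta$, we have $k\pm e\in K_l$ for every sufficiently small $e$ that is supported on $E$ and satisfies finitely many homogeneous linear equations. Since $\mu$ is non-atomic, any finite system of such equations has a non-zero bounded solution supported on $E$.

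*Step 1.* By the Krein–Milman theorem, the set

$$\Big\{(k_1,\dots,k_r)\in\prod_lK_l:\ \sum_lk_l=\sum_lm_l\Big\}$$

has an extreme point $(k_l)$. The sets $F_l(k_l)$ are pairwise disjoint. Otherwise, the observation would allow us to add $\pm e$ to one coordinate and $\mp e$ to another.

*Step 2.* Let $\mathcal C_l'$ be the chain of Lemma 12 for $k_l$ and $\tau=2\delta$. Choose an extreme point $m_l'$ of

$$\{k\in K_l:\ k=k_l\text{ off }F_l(k_l),\ \ k(G)=k_l(G)\text{ for }G\in\mathcal C_l'\}.$$

The functions $m_l'-k_l$ have disjoint supports and are bounded by $2b_l$. Together with $m_l'\in K_l$, this proves (i), (ii) and the equivalence. By the observation, $F_l(m_l')\cap F_l(k_l)$ is null. Consequently,

$$|m_l'-m_l|=b_l\quad\text{outside }S_{k_l}(2\delta)\cup S_{m_l'}(2\delta).\tag{12}$$

*Step 3.* Let $\mathcal C_l''$ be the chain of Lemma 12 for $m_l'$ and $\tau=2\delta$. Between consecutive sets $A\subseteq B$ of $\mathcal C_l'$, insert all sets $(A\cup G)\cap B$ with $G\in\mathcal C_l''$. By (6), the slack of $m_l'$ on the resulting chain is at most $60n^3\delta^2\le(\varepsilon/36)^2$.

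Each cell of this chain lies in a cell of $\mathcal C_l'$ and in a cell of $\mathcal C_l''$. It therefore meets the exceptional set in (12) in measure at most $72n^2\delta=\varepsilon/72$. By Lemma 13, its measure is at most $\varepsilon/36$. So $m_l'$ is $(\varepsilon/36)$-fine. ∎

### 6.5 Proof of Theorem 3

Fix $m\in core(\nu)$ and start with $m_1=\dots=m_N=m$. Divide the indices into two groups, each of size at least $N/3$. One group is *active* at even steps and the other at odd steps. For $j\ge0$, put

$$\varepsilon_j=6^{1-j},\qquad\delta_j=\varepsilon_j/(5184n^2).$$

We maintain three conditions at the start of step $j$:

1. $\sum_lm_l=Nm$.
2. Each $m_l$ lies in the core, and $m_l\sim_{\delta_j}m$.
3. The active elements are $\varepsilon_j$-fine, and the others are $\varepsilon_{j+1}$-fine.

They hold for $j=0$. Whenever an element is shown to be fine, we record a chain that witnesses this.

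At step $j$, let $\mathcal G$ contain all the chains recorded so far, together with the families given by Lemma 11 for the inactive elements and $\tau=\delta_j/3$. Apply Lemma 14 to the active elements, with $\varepsilon_j$, $\delta_j$ and $\mathcal G$, and replace each $m_l$ by $m_l'$. These elements become $\varepsilon_{j+2}$-fine and remain $\delta_j$-equivalent to $m$.

To restore the sum, add to each of the $N'$ inactive elements the function

$$e=\frac1{N'}\sum_{l\text{ active}}(m_l-m_l').$$

It has zero integral on every set of $\mathcal G$. It vanishes on $S_m(\delta_j/3)$, which by (10) equals $S_{m_l}(\delta_j/3)$ for all $l$. Finally,

$$\|e\|\le\frac{6C_0\kappa n^4\varepsilon_j}N\le\frac{\delta_j}{36},$$

provided that $N\ge C\kappa n^6=Cn^8\beta/\alpha$ for a suitable absolute constant $C$. By Lemma 11, the inactive elements stay in the core and are equivalent to $m$ at level $\delta_j/6=\delta_{j+1}$. Their slacks on the recorded chains do not change. So the three conditions hold at step $j+1$.

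The displacements are summable in $L^\infty$. Hence each $m_l$ converges to a core element $v_l$, and $\sum_lv_l=Nm$. Slacks on a chain never change after it is recorded, so each $v_l$ is $\varepsilon$-fine for all $\varepsilon>0$. Lemma 8 completes the proof. ∎

### 6.6 Proof of Theorem 5

Write $f_{ij}$ for the second derivatives. Since $R(P)$ is convex,

$$\Delta\nu(A;E,F)=\sum_{i,j}P_i(E)P_j(F)\int_0^1\!\!\int_0^1f_{ij}\big(P(A)+sP(E)+tP(F)\big)\,ds\,dt.$$

So (4) holds. If every $f_{ij}$ is at least $\alpha$, then (4) holds with $P$ replaced by the single measure $\overline P$.

Theorem 11 of Marinacci and Montrucchio (2002) applies to a $C^1$ function $f$ with non-negative second differences on a standard Borel space. It states that, whenever $G_X$ is continuous, $D\nu(X)$ exists and has density $\sum_i\frac{\partial f}{\partial x_i}(G_X\circ X)\,dP_i/d\overline P$. Theorem 3 now gives one inclusion, and the convexity of the core gives the other. ∎

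### 6.7 Proofs of Theorem 6 and Proposition 7

We no longer use the normalization of Section 6.1. Let $\nu$ be as in Theorem 6, with $a_{12}=1$, and let $\Omega_1,\dots,\Omega_n$ be disjoint sets carrying the $P_i$. Densities are taken with respect to $\overline P$.

A *block* is a set $T=T_1\cup T_2$ with $T_i\subseteq\Omega_i$, $x=P_1(T_1)>0$ and $y=P_2(T_2)>0$. Let $\nu_T$ be the restriction of $\nu$ to subsets of $T$. If $A$ is disjoint from $T$, then

$$\nu(E\mid A)=\nu_T(E)+\ell_A(E)\quad\text{for }E\subseteq T,$$

where $\ell_A(E)=\sum_{i,j}a_{ij}P_i(A)P_j(E)$ is additive in $E$. So if $v\in core(\nu)$ is tight at $A$ and $A\cup T$, the restriction of $v-\ell_A$ to $T$ lies in $core(\nu_T)$.

For $c\in(0,1)$, define

$$p_{T,c}=\big(cy+\tfrac12a_{11}x\big)1_{T_1}+\big((1-c)x+\tfrac12a_{22}y\big)1_{T_2}.$$

This lies in $core(\nu_T)$, because $cys+(1-c)xt\ge st$ for $0\le s\le x$ and $0\le t\le y$.

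**Lemma 15.** *Suppose that $a_{11}x\le2cy$ and $a_{22}y\le2cx$. Let $m\in core(\nu)$ be tight at $A$ and $A\cup T$, and equal to $\ell_A+p_{T,c}$ on $T$. If $m$ is a convex combination of members of $\mathcal D(\nu)$ whose weights are all at least $\gamma>0$, then $\gamma^2\le6c$.*

**Proof.** We may assume that $\theta=3c/\gamma\le1$, since otherwise $\gamma^2\le\gamma<3c$. Let $v=D\nu(X)$ be one of the derivatives. It is tight at $A$ and $A\cup T$, because $m$ is. Put $p=v-\ell_A$ on $T$.

Every element of $core(\nu_T)$ is non-negative on $T_1$ and at most $x+a_{22}y$ on $T_2$. Since $v$ has weight at least $\gamma$,

$$p\le2cy/\gamma\ \text{ on }T_1,\qquad p\ge x+a_{22}y-2cx/\gamma\ \text{ on }T_2.\tag{13}$$

By non-atomicity, the upper sets of $X$ extend to a totally ordered family on which $\overline P$ takes every value in $[0,n]$. By Lemma 1, $v$ is tight on this family. Intersecting its members with $A\cup T$ and adding $A$, we find $E\subseteq T$ with $p(E)=\nu_T(E)$ and $P_2(E)=\theta y$.

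The tightness of $E$ forces $p\ge\theta y=3cy/\gamma$ on $T_1\setminus E$. By (13), this set is null. Hence

$$p(T_2\setminus E)=\nu_T(T)-\nu_T(E)=(1-\theta)xy+\tfrac12a_{22}(1-\theta^2)y^2.$$

Adding the bound (13) on $T_2\cap E$ gives

$$p(T_2)\ge xy+\tfrac12a_{22}y^2-2\theta cxy/\gamma.$$

This holds for every derivative in the combination, whereas $p_{T,c}(T_2)=xy+\frac12a_{22}y^2-cxy$. Therefore $\gamma\le2\theta=6c/\gamma$. ∎

**Proof of Proposition 7.** Regularity follows by computing $\Delta\nu$. Apply Lemma 15 with $A=\varnothing$, $x=y=1$, $c=a/2$ and $\gamma=1/N$. It gives $N^{-2}\le3a$. ∎

**Proof of Theorem 6.** Assume (i), and discard the indices whose rows vanish. Then $\nu$ is either zero or regular with respect to the remaining measures, so (ii) follows from Theorem 3. Clearly (ii) implies (iii).

Suppose that (i) fails. After relabeling and rescaling, $a_{12}=1$ and $a_{22}=0$. Choose $c_j\downarrow0$ in $(0,1)$ and disjoint blocks $T^j$ whose masses satisfy $a_{11}x_j\le2c_jy_j$. Put $A_j=\bigcup_{l<j}T^l$, and take a core element that is tight at every $A_j$.

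For $j=1,2,\dots$ in turn, replace its density on $T^j$ by that of $\ell_{A_j}+p_{T^j,c_j}$. Each replacement keeps all the sets $A_l$ tight. It also preserves membership in the core, since the new measure gives any set $E$ at least

$$\nu(E\cap A_j)+\nu(E\cap T^j\mid A_j)+\nu(E\setminus A_{j+1}\mid A_{j+1})\ge\nu(E).$$

The densities are uniformly bounded and converge pointwise, so the limit $m$ lies in the core.

If $m$ were a finite convex combination of derivatives, with least weight $\gamma>0$, Lemma 15 would give $\gamma^2\le6c_j$ for all $j$. This is impossible, so (iii) fails. ∎
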